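\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}

\title{Which Interface Conditions Let Multi-Domain PINNs Divide and Conquer? Scalability and a Classification for Linear Second-Order Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-domain physics-informed neural networks (PINNs) give each subdomain its own network and couple the networks through interface conditions. The choice of conditions matters, and Li et al.\ proposed to learn it with bandits. We study this choice analytically for linear second-order elliptic Dirichlet problems with smooth coefficients. Our loss uses exact integrals, and its boundary term includes tangential derivatives. First, we treat $H^2$-regular, strongly elliptic systems with symmetric principal part on shape-regular Lipschitz partitions into subdomains of comparable size. We match the solution and its full gradient, and fit one affine correction per subdomain jointly. If the local problems are solved to a tolerance, over linear feature spaces or growing networks, parallel training converges geometrically down to that tolerance and the sum of the local approximation errors. The rate depends neither on the number of subdomains nor on the networks. Second, for scalar equations and piecewise flat interfaces, we classify all finite sets of constant-coefficient jump conditions that contain solution continuity. Quasi-optimal accuracy, geometric convergence and bounded conditioning, each required uniformly over trial spaces, are equivalent. They hold exactly when the conditions span the derivatives of order at most one. For the one-dimensional heat equation cut in space, no set in this class is uniformly well conditioned.
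\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs) \cite{raissi} solve a partial differential equation (PDE) by minimizing its residual. Their multi-domain versions \cite{cpinn,xpinn} use one network per subdomain and penalize disagreement on the interfaces. This division of labor makes two promises. Each network should only have to approximate its own piece of the solution, and the networks should be trainable in parallel \cite{shukla}.

Whether the promises are kept depends on which disagreements are penalized. One can match values, fluxes, residuals or derivatives of any order, and a smooth exact solution satisfies all of these conditions. Li et al.\ \cite{li} observed that the choice changes the error by orders of magnitude and that using every condition is not best. Lacking a selection rule, they trained a bandit, METALIC, over the $512$ subsets of nine conditions. Their regret bound assumes a Gaussian process model of the reward. It does not say which subsets are good, or whether any subset keeps the two promises.

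We answer these two questions for linear second-order elliptic problems with smooth coefficients and the exactly integrated loss \eqref{loss}. Our contributions are as follows.
\begin{itemize}
\item \textbf{Problem Formulation.} We ask for conditions that work for every choice of local trial spaces. This suits neural features, which need not match across an interface and have no mesh size with which to state an inverse inequality.
\item \textbf{Method and Scalability.} We match the solution and its full gradient, with weights equal to the inverse subdomain size. We alternate parallel local training with a joint fit of affine skip connections. For $H^2$-regular problems on regular partitions, the number of rounds is independent of the number of subdomains and of the networks, provided the local problems are solved to a tolerance (Theorem~\ref{th:scale}). Cross points, systems and indefinite operators are allowed.
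\item \textbf{Classification.} For scalar equations with piecewise flat interfaces, this is the only choice that works among constant-coefficient jump conditions containing solution continuity, up to a change of spanning set (Theorem~\ref{th:class}). Omitting a tangential derivative breaks both promises. So does adding a second derivative.
\item \textbf{Analysis of the Benchmarks.} Exactly $18$ of the $384$ Poisson arms of METALIC that contain solution continuity meet our criterion. For linear advection--diffusion--reaction in one space dimension, solution continuity meets it on cuts in time. With positive diffusion, no set in our class meets it on a cut in space.
\end{itemize}

\section{Background}
\noindent\textbf{The Equation.} Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Given $h\in L^2(\Omega)$ and $g\in H^2(\Omega)$, we seek $u^*:\Omega\to\R^m$ with $\F u^*=h$ in $\Omega$ and $u^*=g$ on $\partial\Omega$, where
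\[
\F u=\F_0u+\sum_iA_i\partial_iu+A_0u,\qquad \F_0u=\sum_{i,j}A_{ij}\partial_i\partial_ju .
\]
We use two assumptions.
\begin{itemize}
\item[(E)] The coefficients are real $m\times m$ matrices, smooth on $\R^d$ and bounded together with each derivative. They satisfy $A_{ij}=A_{ji}=A_{ij}^\top$ and $A(x,\xi):=\sum A_{ij}(x)\xi_i\xi_j\succeq c|\xi|^2I$ with $c>0$. The map $\F:H^1_0(\Omega)\to H^{-1}(\Omega)$ is an isomorphism.
\item[(R)] Its inverse maps $L^2(\Omega)$ boundedly into $H^2(\Omega)$.
\end{itemize}
Assumption (E) covers the Poisson equation, convection--diffusion, the Helmholtz equation away from resonance, and linear elasticity. Given (E), assumption (R) holds on smooth domains and, for $m=1$, on convex domains \cite{grisvard}.

\medskip\noindent\textbf{The Partition.} Let $\Omega_1,\dots,\Omega_K\subset\Omega$ be disjoint Lipschitz domains whose closures cover $\overline\Omega$. For $0<H\le1$, the partition is \emph{$(H,M)$-regular} if each rescaled domain $H^{-1}\Omega_k$ has two properties. Its diameter and Poincar\'e constant are at most $M$. In each ball of radius $1/M$ centered on its boundary, it coincides with a rotated epigraph of an $M$-Lipschitz function. Any fixed Lipschitz partition is $(1,M)$-regular for some $M$.

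Put $\Sigma=\bigcup_k\partial\Omega_k$ and $\Gamma=\Sigma\cap\Omega$. A Lipschitz domain has density $1/2$ at almost every boundary point. Hence almost every point of $\Gamma$ borders exactly two subdomains, and almost every point of $\partial\Omega$ exactly one. We write $[\cdot]$ and $\{\cdot\}$ for the jump and average on $\Gamma$, $\nabla_\tau$ for the tangential gradient, and $\|\cdot\|_X$ for the $L^2$ norm on $X$.

\medskip\noindent\textbf{Multi-Domain PINNs.} A model is an element of $\U=\prod_kC^\infty(\overline{\Omega_k};\R^m)$. Its derivatives are taken subdomain by subdomain, and $\|u\|_1^2=\sum_k\|u_k\|^2_{H^1(\Omega_k)}$. A set of interface conditions is a finite set $\Sc$ of linear differential operators. With positive weights, the loss is
\begin{equation}\label{loss}
\Lc(u)=\|\F u-h\|_\Omega^2+\lambda_b\big(\|u-g\|^2_{\partial\Omega}+\|\nabla_\tau(u-g)\|^2_{\partial\Omega}\big)+\sum_{B\in\Sc}\lambda_B\|[Bu]\|_\Gamma^2 .
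\end{equation}
This differs from the usual PINN loss in using exact integrals and in fitting the tangential derivative of the boundary data. Write the residual and boundary terms together as $\sum_kL_k(u_k)$, and let $L_k^0$ denote $L_k$ for $h=g=0$. Two quadratic forms govern everything below:
\[
Q(e)=\sum_kL_k^0(e_k)+\sum_B\lambda_B\|[Be]\|^2_\Gamma,\qquad
D(e)=\sum_k\Big(L_k^0(e_k)+2\sum_B\lambda_B\|Be_k\|^2_{\Gamma\cap\partial\Omega_k}\Big).
\]
The form $Q$ is the loss of an error $e$. The form $D$ does not couple the subdomains, and $Q\le D$. Let $\kappa(\Sc)\in[1,\infty]$ be the least constant with $D\le\kappa(\Sc)Q$ on $\U$.

Let $V_c\subset\U$ be the piecewise affine functions. A \emph{trial space} is a finite-dimensional product $V=\prod_kV_k$ with $V_c\subset V\subset\U$. Examples are networks with frozen hidden layers and linearized networks, each with an affine skip connection.

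\section{Choosing the Interface Conditions}
\subsection{Scalable Parallel Training}
As in XPINNs \cite{xpinn}, each network is trained against interface averages. Given the current model $u$, the local loss is
\[
\Lc^k(w;u)=L_k(w)+2\sum_{B\in\Sc}\lambda_B\|Bw-\{Bu\}\|^2_{\Gamma\cap\partial\Omega_k}.
\]

\noindent\textbf{Algorithm 1.} Start from $u^0\in\U$. For $t=0,1,\dots$:
\begin{enumerate}
\item (Coarse step.) Let $\tilde u$ minimize $\Lc$ over $u^t+V_c$.
\item Neighbors exchange traces and form the averages $\{B\tilde u\}$.
\item In parallel, choose $u_k^{t+1}$ in a class $\N_k^t$ of smooth functions so that $\Lc^k(u_k^{t+1};\tilde u)$ is within $\eta_k$ of its infimum over $\N_k^t$. Here $\sum_k\eta_k\le\eta$.
\end{enumerate}

Call $v\in\U$ a \emph{competitor} if every $\N_k^t$ contains all linear combinations of $u_k^t$, $v_k$ and affine functions. If $\N_k^t=V_k$ and $u^0\in V$, every $v\in V$ is a competitor. If each round adds $n$ trainable neurons to a shallow network with a skip connection, every choice of $n$-neuron networks is a competitor.

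\begin{theorem}[Scalability]\label{th:scale}
Assume \textup{(E)} and let the partition be $(H,M)$-regular. Take
\[
\Sc=\{1,\partial_1,\dots,\partial_d\},\qquad \lambda_b=\lambda_B=1/H .
\]
There is $C\ge1$, depending only on $\Omega$, $\F$ and $M$, with the following properties.
\begin{itemize}
\item[(a)] We have $\|e\|_1^2\le C\,Q(e)$ for all $e\in\U$, and $\kappa(\Sc)\le CH^{-2}$.
\item[(b)] If \textup{(R)} also holds, then for every competitor $v$ the iterates of Algorithm 1 satisfy
\begin{align}
\Lc(u^t)&\le\Lc(v)+(1-1/C)^t\Lc(u^0)+C\eta,\label{rate}\\
\|u^t-u^*\|_1^2&\le C\Big(\sum_k\|\nabla^2(v_k-u^*)\|^2_{\Omega_k}+(1-1/C)^t\Lc(u^0)+\eta\Big).\label{error}
\end{align}
\item[(c)] Without \textup{(R)}, and even without the coarse step, \eqref{rate} holds with $CH^{-2}$ in place of $C$.
\end{itemize}
\end{theorem}

Estimate \eqref{error} contains both promises. Its first term can be minimized in each subdomain separately, with no matching constraint on the $v_k$. Its second term decays at a rate that involves neither $K$ nor the size or activation of the networks.

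\medskip\noindent\textbf{Algorithm Complexity.} Under (R), $O(\log(1/\varepsilon))$ rounds reduce the initial loss term by a factor $\varepsilon$. For trial spaces with $\dim V_k\le n$, factoring the assembled local matrices costs $O(Kn^3)$ once. Each round then costs $O(Kn^2)$, plus one sparse solve with $m(d+1)K$ unknowns.

\subsection{Classification of Interface Conditions}
Next we ask what else could have been chosen. Fix a partition whose interface $\Gamma$ is, up to a null set, a finite union of flat faces, each separating two subdomains. On each face, let $\Sc$ be a finite set of real constant-coefficient differential operators, of any order, that contains the identity. The set may vary from face to face, and the weights are any positive numbers.

\begin{theorem}[Classification]\label{th:class}
In this setting, assume \textup{(E)} with $m=1$. The following are equivalent.
\begin{itemize}
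\item[(i)] On every face, $\operatorname{span}\Sc=\operatorname{span}\{1,\partial_1,\dots,\partial_d\}$.
\item[(ii)] $\kappa(\Sc)<\infty$.
\item[(iii)] \textup{(Accuracy.)} There are norms $|\cdot|_k$ on $C^\infty(\overline{\Omega_k})$ and a constant $C$ with the following property. For every trial space $V$ and every exact solution $u^*\in C^\infty(\overline\Omega)$, the loss has a unique minimizer $u_V\in V$, and
\[
\sum_k|u_{V,k}-u^*|_k^2\le C\sum_k\min_{v\in V_k}|v-u^*|_k^2 .
\]
\item[(iv)] \textup{(Parallel training.)} There is $\rho<1$ with the following property. For every trial space $V$, all data and every $u^0\in V$, the minimizer $u_V$ is unique, and each round of Algorithm 1 with $\N_k^t=V_k$ and $\eta=0$ multiplies $\Lc(u^t)-\Lc(u_V)$ by at most $\rho$.
\item[(v)] \textup{(Conditioning.)} There is $C$ such that every trial space has a basis, made of bases of the $V_k$, in which the Hessian of $\Lc$ has condition number at most $C$.
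\end{itemize}
\end{theorem}

Continuity of the solution and the flux already makes the transmission problem well posed, and it implies continuity of the tangential derivatives. Theorem~\ref{th:class} shows that these redundant conditions must still be penalized, and that redundant conditions of higher order must not be. No fixed positive weights repair a wrong choice. Nor does a preconditioner that acts on each network separately, by (v).

When (i) fails, (iv) and (v) already fail on spaces spanned by affine functions and tanh neurons, because these are dense in every $C^r(\overline{\Omega_k})$ \cite{pinkus}. Failure of (iii) does not exclude error bounds with a stronger norm on the right-hand side than on the left.

\section{Related Work}
Conservative PINNs \cite{cpinn} match values and fluxes, and XPINNs \cite{xpinn} match values and residuals. De Ryck, Jagtap and Mishra \cite{deryck} added gradient continuity and bounded the error by the loss. Hu et al.\ \cite{hu} studied generalization. These works do not give a training rate or a necessary condition. The selection problem comes from \cite{li}.

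Penalizing jumps is an old idea in least-squares methods \cite{cao}. Monk and Wang \cite{monk} used jumps of the solution and full gradient for the Helmholtz equation, so the conditions in (i) are not new. Least-squares spectral element methods \cite{dutt} use fractional interface norms and have stability bounds that are polylogarithmic in the degree. Zhang \cite{zhang} proves a norm equivalence for discontinuous least squares on finite element spaces.

The standard scalable non-overlapping methods have bounds tied to a fine mesh size $h_0$. These are $(1+\log(H/h_0))^2$ for substructuring methods \cite{toselli} and $H/h_0$ for discontinuous Galerkin Schwarz methods \cite{feng}. With cross points, Claeys and Parolin \cite{claeys} obtain mesh-independent geometric convergence on a fixed partition through a nonlocal exchange operator. For neural solvers, coarse spaces were tested in \cite{mercier}. Two recent preprints give bounds independent of the number of subdomains. One treats two-level Gauss--Newton steps, with constants attached to the individual networks \cite{gn}. The other treats features multiplied by a partition of unity, with a constant computed from reference configurations \cite{gated}. The constant in Theorem~\ref{th:scale} is the same for all local spaces. We know of no published counterpart of Theorem~\ref{th:class}.

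Our proofs borrow three ideas. Rellich identities and singular integrals are combined as in the theory of Lipschitz domains \cite{verchota}. Inequality \eqref{wap} below is a weak approximation property in the sense of multigrid theory \cite{brandt}. Comparing a step with a move toward a competitor comes from greedy approximation \cite{jones}.

\section{The Benchmark Families}
\noindent\textbf{The Poisson Equation.} Li et al.\ cut the unit square at $y=1/2$ and use nine conditions. Two of them, $I_u$ and $I_{u_{avg}}$, are multiples of solution continuity. Five more, $I_x,I_y,I_{xx},I_{yy},I_{rc}$, penalize the jumps of $u_x,u_y,u_{xx},u_{yy},\Delta u$. The last two, $I_r$ and $I_{gr}$, penalize the residual and its gradient on each side of $\Gamma$ separately, so we count them as part of $L_k$. We keep the boundary term of \eqref{loss}.

\begin{proposition}\label{pr:arms}
An arm containing $I_u$ or $I_{u_{avg}}$ has $\kappa<\infty$ if and only if it contains $I_x$ and $I_y$, omits $I_{xx}$ and $I_{yy}$, and contains $I_r$ whenever it contains $I_{rc}$. This holds for $18$ of these $384$ arms.
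\end{proposition}

This is consistent with two findings of \cite{li}: the flux $I_y$ was always selected, and combining all conditions was not best. However, our criterion is a worst case over trial spaces and does not rank arms for one small architecture. The most accurate arm in their preliminary study contains $I_{yy}$ and is not among the $18$.

\medskip\noindent\textbf{Advection, Reaction and Diffusion.} Linearizing the other three benchmarks at a constant state gives operators $\F=\partial_t+\beta\partial_x-\nu\partial_x^2-\gamma$ with $\nu\ge0$. Define $Q$, $D$ and $\kappa$ as before, with $L^2$ penalties on the initial data and on any lateral boundary data.

\begin{proposition}\label{pr:time}
\textup{(a)} For periodic $x$ and a partition into time slabs, $\Sc=\{1\}$ has $\kappa<\infty$.

\textup{(b)} If $\nu>0$ and some face lies on a line $x=x_0$, then $\kappa=\infty$ for every finite set of constant-coefficient operators containing the identity.
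\end{proposition}

The direction of the cut can therefore matter more than the conditions.

Part (b) also gives an example where changing conditions between phases, as the sequential bandit of \cite{li} does, provably helps. Take the heat equation on $(-1,1)\times(0,1)$, cut at $x=0$. Use unrestricted local classes, exact local minimization, no coarse step, and errors that vanish near $t=0$. A round with $\{1\}$ makes the error even in $x$, so $\{e_x\}=0$. A following round with $\{\partial_x\}$ then makes it zero. This is the known finite termination of Neumann--Neumann waveform relaxation \cite{gkm}. In contrast, for a fixed set as in (b), no number of rounds halves $\sqrt{D(e)}$ for all such errors (Appendix~\ref{app:bench}).

\section{Conclusion}
For the elliptic problems considered here, matching the solution and its full gradient makes multi-domain training quasi-optimal and, under $H^2$ regularity, scalable. In the scalar, flat-interface setting of Theorem~\ref{th:class}, no other choice works uniformly over trial spaces. We have assumed exact integration and local solves of a given accuracy. Sampling error, the non-convex optimization inside one subdomain, nonlinear equations and discontinuous coefficients are not covered.

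\appendix
\section*{Appendix}
\section{Scalability Proof}
In this section $\Sc$ and the weights are those of Theorem~\ref{th:scale}. Constants $C$ depend only on $\Omega$, $\F$ and $M$, and $\sigma$ is surface measure on $\Sigma$. Regularity gives $|\Omega_k|\ge H^d/C$ and $\sigma(\partial\Omega_k)\le CH^{d-1}$. It also implies that a ball of radius $H$ meets at most $C$ subdomains. With $\bar\phi_k$ the mean of $\phi$ on $\Omega_k$, the scaled trace and Poincar\'e inequalities read
\begin{equation}\label{tp}
H\|\phi\|^2_{\partial\Omega_k}\le C\big(\|\phi\|^2_{\Omega_k}+H^2\|\nabla\phi\|^2_{\Omega_k}\big),\qquad
\|\phi-\bar\phi_k\|_{\Omega_k}\le CH\|\nabla\phi\|_{\Omega_k}.
\end{equation}
We use two published results. Below, $\mathbb B_r$ is the ball of radius $r$ about the origin.

\medskip\noindent\textbf{Fact 1} (\cite{cmm}; for variable kernels, \cite[Ch.~1]{mmt}). Let $T$ be a classical pseudodifferential operator of order $-1$ whose principal symbol is odd in $\xi$. Let $G'$ be a Lipschitz graph and let $b\in L^2(G')$ be supported in $\mathbb B_1$. Then the nontangential maximal functions of $T(b\sigma_{G'})|_{\mathbb B_2}$, from both sides of $G'$, have $L^2(G')$ norm at most $C\|b\|_{G'}$.

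Surface measure on a second Lipschitz graph $G$, of any orientation, is a Carleson measure on each side of $G'$. If $G\cap G'\cap\mathbb B_2$ is null, Carleson's embedding \cite[Ch.~II]{stein} therefore gives
\begin{equation}\label{cmm}
\|T(b\sigma_{G'})\|_{G\cap\mathbb B_2}\le C\|b\|_{G'}.
\end{equation}
Here the constant depends only on the Lipschitz constants and finitely many symbol seminorms.

\medskip\noindent\textbf{Fact 2} (\cite[Theorem 4.6]{cm}). Let $\widetilde H^s$ consist of the elements of $H^s(\R^d)$ supported in $\overline\Omega$, so that $\widetilde H^1=H_0^1(\Omega)$. There are linear operators $T_1,T_2,R$ on differential forms, bounded from $\widetilde H^s$ to $\widetilde H^{s+1}$ for every $s$, such that
\[
\dd T_1J+T_2\,\dd J=J-RJ\qquad\text{for all $1$-forms }J\in\widetilde H^s .
\]

\subsection{One-sided traces are controlled by jumps}
The following lemma replaces the inverse inequalities of finite element theory.

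\begin{lemma}\label{lem:local}
Under \textup{(E)}, $D(e)\le C\big(Q(e)+H^{-2}\|e\|_1^2\big)$ for all $e\in\U$.
\end{lemma}
\begin{proof}
The traces of $e$ itself are bounded by \eqref{tp}, and $\|\F_0e\|_\Omega\le\|\F e\|_\Omega+C\|e\|_1$. So it suffices to prove
\begin{equation}\label{local}
\sum_k\|\nabla e_k\|^2_{\partial\Omega_k}\le C\big(H^{-1}\|\nabla e\|_\Omega^2+H\|\F_0e\|_\Omega^2+\|[\nabla e]\|^2_\Gamma+\|\nabla_\tau e\|^2_{\partial\Omega}\big).
\end{equation}

\emph{Step 1: localization.} Let $r=r_0H$. Choose $r_0=r_0(\Omega,M)\le1$ so small that, in any ball of radius $3r$, each of $\Omega,\Omega_1,\dots,\Omega_K$ is empty, the whole ball, or a rotated Lipschitz epigraph. Cover $\overline\Omega$ by balls of radius $r/2$ whose doubles have bounded overlap. Fix one doubled ball and rescale it to $\mathbb B_1$. The rescaled $A_{ij}$ obey the bounds in (E) uniformly.

Take $\chi\in C_c^\infty(\mathbb B_1)$ equal to $1$ on $\mathbb B_{1/2}$, and let $Z=\chi\nabla e$, extended by zero. Set
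\[
E=\|\nabla e\|_{\Omega\cap\mathbb B_1}+\|\F_0e\|_{\Omega\cap\mathbb B_1}+\|[\nabla e]\|_{\Gamma\cap\mathbb B_1}+\|\nabla_\tau e\|_{\partial\Omega\cap\mathbb B_1}.
\]
We show that the trace of $Z$ from inside each $\Omega_k$ has norm at most $CE$. Scaling back and summing the squares then gives \eqref{local}.

For $F$ continuous off $\Sigma$, let $\|F\|_*=\sup_G\|F\|_{G\cap\mathbb B_2}$. The supremum is over graphs $G$ with $G\cap\Sigma\cap\mathbb B_2$ null and with Lipschitz constant at most the larger of $M$ and that of $\Omega$. The trace theorem gives $\|F\|_*\le C\|F\|_{H^1(\R^d)}$.

Call a distribution $f=a+b\sigma$ supported in $\mathbb B_1$ \emph{controlled} if $a$ is smooth off $\Sigma$ and $\|a\|_{\R^d}+\|b\|_\Sigma\le CE$. The set $\Sigma\cap\mathbb B_1$ lies on at most $C$ graphs. Hence a controlled $f$ satisfies
\begin{equation}\label{controlled}
\|f\|_{H^{-1}}+\|Tf\|_*\le CE
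\end{equation}
for $T$ as in Fact 1, by \eqref{cmm} and the bound $T:L^2\to H^1$.

\emph{Step 2: a representation of $Z$.} In the sense of distributions on $\R^d$, write
\[
\partial_jZ_l-\partial_lZ_j=c_{jl},\qquad \sum_{i,j}A_{ij}\partial_iZ_j=f+\mu,\qquad \mu=-\sum_{i,j}A_{ij}n_iZ_j\,\sigma|_{\partial\Omega},
\]
where $n$ is the outer normal. Both $c_{jl}$ and $f$ are controlled. Indeed, their volume parts involve only $\nabla e$ and $\F_0e$. Their parts on $\Gamma$ involve only $[\nabla e]$, and the part of $c_{jl}$ on $\partial\Omega$ involves only $\nabla_\tau e$. The second equation then gives $\|\mu\|_{H^{-1}}\le CE$. Combining the two equations,
\[
\F_0Z_l=\partial_l(f+\mu)+\sum_{i,j}A_{ij}\partial_ic_{jl}-\sum_{i,j}(\partial_lA_{ij})\partial_iZ_j .
\]
Let $P$ have symbol $-(A(x,\xi)+I)^{-1}$. Then $P\F_0-I$ and $\F_0P-I$ have order $-1$, and $P\partial_l-\partial_lP$ has order $-2$. With $v=P\mu$ we get
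\begin{align*}
Z_l-\partial_lv={}&P\partial_lf+\sum_{i,j}PA_{ij}\partial_ic_{jl}\\
&+(P\partial_l-\partial_lP)\mu-\sum_{i,j}P(\partial_lA_{ij})\partial_iZ_j+(I-P\F_0)Z_l .
\end{align*}
Every term is smooth off $\Sigma$ by pseudolocality. The operators in the first line have order $-1$ and odd principal symbols, so \eqref{controlled} applies. The second line has $H^1$ norm at most $CE$. Also $\mu=0$ in $\Omega$, so there $v$ is smooth and $\F_0v=(\F_0P-I)\mu$. Altogether,
\begin{equation}\label{Zv}
\|Z-\nabla v\|_*+\|v\|_{H^1(\R^d)}+\|\F_0v\|_\Omega\le CE .
\end{equation}

\emph{Step 3: $\mu$ is controlled.} If $\partial\Omega$ misses $\mathbb B_1$, then $\mu=0$. Otherwise $\Omega$ coincides in $\mathbb B_3$ with $\{x_d>\varphi(x')\}$ after a rotation. For $s>0$ let $G_s=\{x_d=\varphi(x')+s\}$. Put $w=\zeta v$, where $\zeta\in C_c^\infty(\mathbb B_2)$ equals $1$ on $\mathbb B_1$. By \eqref{Zv}, $\|Z-\nabla w\|_*\le CE$.

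The symmetry of the $A_{ij}$ gives the Rellich identity
\[
\sum_{i,j}\Big(\partial_d(A_{ij}\partial_iw\cdot\partial_jw)-2\partial_i(A_{ij}\partial_jw\cdot\partial_dw)\Big)=-2\F_0w\cdot\partial_dw+O(|\nabla w|^2).
\]
Integrate it over the region above $G_s$. The right side contributes $O(E^2)$ by \eqref{Zv}. On $G_s$ we have $\partial_iw=n_i\partial_nw+O(|\nabla_\tau w|)$, so the boundary integrand is
\[
-n_d\,A(x,n)\partial_nw\cdot\partial_nw+O(|\nabla_\tau w||\nabla w|),\qquad -n_d\ge1/C .
\]
Ellipticity and Young's inequality give $\|\nabla w\|_{G_s}\le C(\|\nabla_\tau w\|_{G_s}+E)$.

The $G_s$ are disjoint and $\sigma$ is finite, so $G_s\cap\Sigma$ is null for all but countably many $s$. For these $s$,
\[
\|Z\|_{G_s}\le C(\|Z_\tau\|_{G_s}+E),
\]
where $Z_\tau$ is the tangential part. Let $s\to0$. The field $Z$ is bounded, and almost every point of $\partial\Omega$ borders only one subdomain. Dominated convergence gives $\|Z\|_{\partial\Omega}\le CE$, so $\mu$ is controlled.

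\emph{Step 4: conclusion.} Now \eqref{controlled} with $T=\partial_lP$ gives $\|\nabla v\|_*\le CE$. Hence $\|Z\|_*\le CE$. Apply this to translates of the graph of $\partial\Omega_k$ into $\Omega_k$, and let the translation tend to zero.
\end{proof}

\subsection{A small loss makes the gradient nearly regular}
\begin{lemma}\label{lem:global}
Assume \textup{(E)}, let $e\in\U$, and put $q=\sqrt{Q(e)}$. Then $\|e\|_1\le Cq$. If \textup{(R)} holds, there is also a field $W\in H^1(\Omega)$ with
\[
W_\tau=0\ \text{on }\partial\Omega,\qquad\|W\|_{H^1(\Omega)}\le Cq,\qquad\|\nabla e-W\|_\Omega\le CHq .
\]
\end{lemma}
\begin{proof}
Define
\[
\|f\|_{X^s}=\inf\big\{\|f_0\|_{\widetilde H^s}+H^{-1}\|f_1\|_{\widetilde H^{s-1}}:\ f=f_0+f_1\big\}.
\]
This norm dominates $\|f\|_{\widetilde H^{s-1}}$, since $H\le1$. We claim that
\begin{equation}\label{split}
\|b\sigma\|_{X^0}\le CH^{-1/2}\|b\|_\Sigma .
\end{equation}
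Write $b=\sum_kb_k$, with the $b_k$ carried by disjoint subsets of the $\partial\Omega_k$. Let $f_0$ equal $|\Omega_k|^{-1}\int b_k\,d\sigma$ on $\Omega_k$. Then $\|f_0\|_\Omega\le CH^{-1/2}\|b\|_\Sigma$. By \eqref{tp},
\[
|\langle b\sigma-f_0,\phi\rangle|=\Big|\sum_k\int b_k(\phi-\bar\phi_k)\,d\sigma\Big|\le CH^{1/2}\|b\|_\Sigma\|\nabla\phi\|_\Omega .
\]
This proves \eqref{split}.

Extend $e$ and its piecewise gradient $U$ by zero, and regard $U$ as a $1$-form, component by component. As distributions, $\dd e=U+J$, where $J$ is a measure on $\Sigma$. Its density has size $|[e]|$ on $\Gamma$ and $|e|$ on $\partial\Omega$. Also $\dd J=-\dd U$ is a measure on $\Sigma$, with density at most $C|[\nabla e]|$ on $\Gamma$ and $C|\nabla_\tau e|$ on $\partial\Omega$. Since the weights equal $1/H$, \eqref{split} gives
\[
\|J\|_{X^0}+\|\dd J\|_{X^0}\le Cq .
\]
Put $z=e-T_1J$ and $Y=-T_2\,\dd J-RJ$. By Fact 2,
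\[
U=\dd z+Y,\qquad\|Y\|_{X^1}+\|e-z\|_\Omega\le Cq .
\]
In particular $z\in\widetilde H^1=H_0^1(\Omega)$. As a distribution in $\Omega$,
\[
\F z=\F e+b\sigma|_\Gamma-\sum_{i,j}A_{ij}\partial_iY_j-\sum_iA_iY_i-A_0(e-z),
\]
where $\F e$ is the piecewise residual and $|b|\le C|[\nabla e]|$.

Split $Y=Y^0+Y^1$ with $\|Y^0\|_{\widetilde H^1}\le Cq$ and $\|Y^1\|_\Omega\le CHq$. Split $b\sigma|_\Gamma$ by \eqref{split}. This gives $\F z=f_0+f_1$ with $\|f_0\|_\Omega\le Cq$ and $\|f_1\|_{H^{-1}(\Omega)}\le CHq$. By (E), $\|z\|_{H^1}\le Cq$, and hence $\|e\|_1\le Cq$.

Under (R), take $W=\nabla\F^{-1}f_0+Y^0$. Its tangential trace vanishes, because $\F^{-1}f_0\in H^2\cap H_0^1$ and $Y^0\in H_0^1$. Finally, $U-W=\nabla\F^{-1}f_1+Y^1$ has norm at most $CHq$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:scale}}
Part (a) follows at once from the two lemmas.

\emph{The coarse space.} Under (R), we claim that for each $e\in\U$ there is $p\in V_c$ with
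\begin{equation}\label{wap}
D(e-p)\le C\,Q(e).
\end{equation}
Take $q$ and $W$ from Lemma~\ref{lem:global}. Let $p_k$ have gradient $\overline W_k$ and the same mean as $e_k$, and put $r=e-p$. By \eqref{tp}, $\|r\|_1\le CHq$. By Lemma~\ref{lem:local}, it remains to show $Q(r)\le Cq^2$.

Since $\F_0p=0$, we have $\|\F r\|_\Omega\le q+C\|p\|_1\le Cq$. The traces of $r$ contribute at most $CH^{-2}\|r\|_1^2\le Cq^2$. The field $W$ has no jumps and no tangential boundary trace, so
\[
[\nabla r]=[\nabla e]+[W-\nabla p]\ \text{ on }\Gamma,\qquad \nabla_\tau r=\nabla_\tau e+(W-\nabla p)_\tau\ \text{ on }\partial\Omega .
\]
By \eqref{tp}, $H^{-1}\sum_k\|W-\overline W_k\|^2_{\partial\Omega_k}\le C\|\nabla W\|_\Omega^2\le Cq^2$. This proves \eqref{wap}.

\emph{One round.} Expanding the squares gives, for any $\Sc$ and all $u,\delta\in\U$,
\begin{equation}\label{major}
\Lc(u+\delta)\le\Lc(u)+\Lc'(u)\delta+D(\delta)=\sum_k\Lc^k(u_k+\delta_k;u).
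\end{equation}
Let $e=v-\tilde u$, choose $p$ by \eqref{wap}, and let $\theta=1/C\le1$ with the constant there. The step $\delta=\theta(e-p)$ is available in the classes $\N_k^t$, because $v$ is a competitor. The coarse step ensures $\Lc'(\tilde u)p=0$. Hence
\begin{equation}\label{step}
\Lc(u^{t+1})\le\Lc(\tilde u)+\theta\Lc'(\tilde u)e+\theta Q(e)+\eta=(1-\theta)\Lc(\tilde u)+\theta\Lc(v)+\eta .
\end{equation}
Since $\Lc(\tilde u)\le\Lc(u^t)$, iterating gives \eqref{rate}. Taking $p=0$ and $\theta=1/\kappa(\Sc)$ instead proves (c).

\emph{The error.} Under (R) we have $u^*\in H^2(\Omega)$. By density, (a) gives $\|u^t-u^*\|_1^2\le C\Lc(u^t)$. Adding an element of $V_c$ to $v$ gives another competitor. So we may assume that $v_k-u^*$ and its gradient have mean zero on each $\Omega_k$. Then \eqref{tp} yields
\[
\Lc(v)=Q(v-u^*)\le C\sum_k\|\nabla^2(v_k-u^*)\|^2_{\Omega_k}.
\]
Together with \eqref{rate}, this gives \eqref{error} after enlarging $C$. \qed

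\section{Classification Proof}
Constants may now depend on the partition, on $\Sc$ and on the weights. We identify $e_k$ with its extension by zero, and write $\U_k\subset\U$ for the functions living on $\Omega_k$. From the definitions,
\begin{equation}\label{blocks}
\sum_kQ(e_k)\le D(e)\le2\sum_kQ(e_k).
\end{equation}

\subsection{Condition (i) implies the others}
Two finite sets with the same span give equivalent quadratic penalties. So $Q$ and $D$ are equivalent to the forms of Theorem~\ref{th:scale}. Hence $Q$ is positive definite and $\kappa=\kappa(\Sc)<\infty$, which is (ii). For (iii), use the norm $\sqrt D$:
\[
D(u_V-u^*)\le\kappa\min_{v\in V}Q(v-u^*)\le\kappa\min_{v\in V}D(v-u^*).
\]
For (iv), use \eqref{step} with $v=u_V$, $p=0$ and $\theta=1/\kappa$. For (v), take $D$-orthonormal bases of the $V_k$.

\subsection{Each of (iii), (iv) and (v) implies (ii)}
Every $e\in\U$ lies in a trial space, so each of the three properties makes $Q$ positive definite. Let $\Pi_V$ be the $Q$-orthogonal projection onto $V$. Let $V^0$ be the trial space spanned on each subdomain by the affine functions and $|x|^2$, and fix $C_0$ with $D\le C_0Q$ on $V^0$.

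Suppose $\kappa(\Sc)=\infty$. Then there are trial spaces $V\supset V^0$ on which the least eigenvalue $\lambda>0$ of $Q$ relative to $D$ is arbitrarily small. Let $w\in V$ be a corresponding eigenvector:
\begin{equation}\label{eigen}
Q(w,\cdot)=\lambda D(w,\cdot)\ \text{on }V,\qquad Q(w)=1,\qquad D(w)=1/\lambda .
\end{equation}

\emph{Property (v) fails.} If it held, a multiple $N$ of the squared Euclidean norm of the coefficients would satisfy $N\le Q\le CN$ on $V$. Since $N$ is a sum over subdomains, \eqref{blocks} would give $D\le2CN\le2CQ$. This contradicts \eqref{eigen} for small $\lambda$.

\emph{Property (iv) fails.} Take $h=g=0$. By \eqref{major}, a round acts on $V$ as $(I-D^{-1}Q)(I-\Pi_{V_c})$, where the forms are viewed as matrices. The first factor has $Q$-operator norm at most $1$. For $p=\Pi_{V_c}w$ we have
\[
Q(p)=\lambda D(w,p)\le\sqrt{\lambda C_0Q(p)},
\]
so $Q(p)\le C_0\lambda$. Starting from $w$ therefore gives $\sqrt\rho\ge1-\lambda-\sqrt{C_0\lambda}$, which is false for small $\lambda$.

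\emph{Property (iii) fails.} Suppose it holds, and put $|e|^2=\sum_k|e_k|_k^2$. We reach a contradiction in three steps.

\emph{Step 1: the projections are uniformly bounded.} Let $V\supset V^0$ be any trial space and let $e\in\U$. Choose a basis of each $V_k$ containing $1,x_1,\dots,x_d,|x|^2$. Replace $|x|^2$ by $|x|^2-\varepsilon e_k$ to obtain a trial space $V^\varepsilon$. For $u^*=|x|^2$ we have $u^*-\varepsilon e\in V^\varepsilon$, so
\[
u^*-\Pi_{V^\varepsilon}u^*=\varepsilon(e-\Pi_{V^\varepsilon}e).
\]
Thus (iii) gives $|e-\Pi_{V^\varepsilon}e|\le C|e|$. All these vectors lie in one finite-dimensional space, and the bases converge as $\varepsilon\to0$. Hence
\begin{equation}\label{proj}
|\Pi_Ve|\le C_1|e|\qquad\text{for all }e\in\U\text{ and all trial spaces }V\supset V^0 .
\end{equation}

\emph{Step 2: the norm is equivalent to $\sqrt D$.} Let $X_k=\U_k\cap\ker\Pi_{V^0}$. For $0\ne y\in X_k$, the space $V^0+\R y$ is a trial space. So $\Pi_{\R y}=\Pi_{V^0+\R y}-\Pi_{V^0}$ has norm at most $2C_1$ for $|\cdot|$.

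Take $a,b\in X_k$ with $Q(a)=Q(b)=1$ and $y=a+b\ne0$. Then $\Pi_{\R y}a=y/2$, so $|b|\le(4C_1+1)|a|$. This also holds if $a+b=0$. Thus $|\cdot|$ and $\sqrt Q$ are equivalent on $X_k$.

The space $X_k$ has a finite-dimensional complement in $\U_k$. The projection onto that complement along $X_k$ factors through $\Pi_{V^0}$, so it is bounded in both norms. The norms are therefore equivalent on $\U_k$. By \eqref{blocks} and \eqref{proj},
\begin{equation}\label{projD}
D(\Pi_Ve)\le C_2D(e)\qquad\text{for all }e\in\U\text{ and all trial spaces }V\supset V^0 .
\end{equation}

\emph{Step 3: a trial space that violates \eqref{projD}.} Take $V$ and $w$ as in \eqref{eigen}. Write $w=p+r$, with $p\in V^0$ and $r$ $D$-orthogonal to $V^0$. Then
\[
D(p)\le C_0Q(w-r)\le2C_0(1+D(r)).
\]
Since $D(p)+D(r)=1/\lambda$, we get $D(r)\to\infty$ as $\lambda\to0$.

Choose $k$ with $D(r_k)\ge D(r)/K$, and put $\ell(v)=D(v,r_k)/D(r_k)$. This functional depends only on $v_k$, vanishes on $V^0$, and satisfies $\ell(w)=1$. As $\U_k$ is infinite-dimensional, there is $a\in\U_k$ with $Q(a)=1$ that is orthogonal to $V$ for both $Q$ and $D$. Then
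\[
V'=\{v+\ell(v)a:\ v\in V\}
\]
is a trial space containing $V^0$ and $w+a$.

Write $\Pi_{V'}a=v+\ell(v)a$. By \eqref{projD} and \eqref{blocks}, $D(v)\le C_2D(a)\le2C_2$. Testing the projection against $w+a$ gives
\[
1=Q(a,w+a)=\lambda D(v,w)+\ell(v)\le\sqrt{2C_2}\,\big(\sqrt\lambda+D(r_k)^{-1/2}\big).
\]
The right side tends to zero with $\lambda$, a contradiction.

\subsection{Condition (ii) implies (i)}
Choose coordinates in which a given face is $\{x_d=0\}$ near the origin. All test functions are supported near the origin, and $\omega\to\infty$.

\emph{No operator has order $r\ge2$.} Suppose $B\in\Sc$ does. Choose $\phi\in C_c^\infty(\R^d)$ such that the principal part of $B$, applied to $\phi$, does not vanish identically on $\{x_d=0\}$. The function $e=\phi(\omega x)$ has no jumps, so $Q(e)=O(\omega^{4-d})$. But $D(e)\ge c\,\omega^{2r+1-d}$, which contradicts (ii).

\emph{No first derivative is missing.} Each $B\in\Sc$ now has the form $b_0+b\cdot\nabla$. If (i) fails on this face, there is a real $z\ne0$ with $b\cdot z=0$ for all $B$. Choose $\xi\in\R^{d-1}\setminus\{0\}$ such that $(z_1,\dots,z_{d-1})$ is a multiple of $\xi$. By ellipticity, the quadratic equation $A((x',0),(i\xi,\mu))=0$ has smooth roots $\mu_\pm(x')$ with $\operatorname{Re}\mu_+<0<\operatorname{Re}\mu_-$.

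Given $c_\pm\in C_c^\infty(\R^{d-1})$ supported near $0$, define on $\pm x_d>0$
\[
e_\pm=\vartheta(x_d)\,e^{i\omega\xi\cdot x'+\omega\mu_\pm x_d}\big(c_\pm(x')+\omega^{-1}\pi_\pm(x',\omega x_d)\big).
\]
Here $\vartheta$ is a cutoff equal to $1$ near $0$, and $\pi_\pm(x',s)$ are polynomials in $s$ that vanish at $s=0$. Complex test functions are allowed, since we can take real and imaginary parts.

To choose $\pi_\pm$, put $s=\omega x_d$ and conjugate $\F$ by $e^{i\omega\xi\cdot x'}$. Taylor expansion of the coefficients in $x_d$ gives $\omega^2P_0+\omega P_1+P_2$, where
\[
P_0=A_{dd}(x',0)(\partial_s-\mu_+)(\partial_s-\mu_-).
\]
The coefficients of $P_1$ are polynomial in $s$, and those of $P_2$ are $O(1+s^2)$ uniformly in $\omega$. The operator $P_0$ annihilates $c_\pm e^{\mu_\pm s}$. The equation
\[
P_0(\pi_\pm e^{\mu_\pm s})=-P_1(c_\pm e^{\mu_\pm s})
\]
prescribes $\partial_s^2\pi_\pm\pm(\mu_+-\mu_-)\partial_s\pi_\pm$ as a polynomial in $s$. It has a polynomial solution vanishing at $s=0$, with smooth coefficients supported where $c_\pm$ is. With this choice $\F e=O(e^{-c\omega|x_d|})$, so $\|\F e\|_\Omega^2=O(1/\omega)$. On the face,
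\[
e_\pm=c_\pm e^{i\omega\xi\cdot x'},\qquad\nabla e_\pm=\omega c_\pm(i\xi,\mu_\pm)e^{i\omega\xi\cdot x'}+O(1).
\]

Suppose first that every $B$ has $b_d=0$. Take $c_+=c_-\not\equiv0$. All penalized jumps vanish, so $Q(e)\to0$. But $D(e)\ge c>0$, because $1\in\Sc$.

Suppose instead that some $B$ has $b_d\ne0$. Since $\mu_+\ne\mu_-$, we can solve
\[
c_+(i\xi,\mu_+)-c_-(i\xi,\mu_-)=\chi(x')z
\]
for a nonzero cutoff $\chi$. Then every $[Be]$ is $O(1)$, so $Q(e)=O(1)$. For that particular $B$, the numbers $b\cdot(i\xi,\mu_\pm)$ have real parts $b_d\operatorname{Re}\mu_\pm\ne0$. Hence $D(e)\ge c\,\omega^2$.

Both cases contradict (ii). This completes the proof of Theorem~\ref{th:class}. \qed

\section{Benchmark Proofs}\label{app:bench}
\begin{proof}[Proof of Proposition~\ref{pr:arms}]
By Theorem~\ref{th:scale}(a), solution continuity together with $I_x$ and $I_y$ gives $\kappa<\infty$. Adding $I_r$ or $I_{gr}$ adds the same nonnegative term to $Q$ and $D$. The contribution of $I_{rc}$ to $D$ is a multiple of $I_r$. This proves sufficiency.

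For necessity, put $s=y-1/2$ and let $\omega\in\pi\mathbb N$ tend to infinity. Let $\vartheta\in C_c^\infty(-1/2,1/2)$ equal $1$ near $0$. The first three functions below vanish on $\partial\Omega$ and are harmonic on each side near $\Gamma$, so $I_r$, $I_{rc}$ and $I_{gr}$ vanish on them.
\begin{enumerate}
\item For $e=\sin(\omega x)\cosh(\omega s)\vartheta(\omega s)$ we have $Q=O(\omega^3)$. If $I_{xx}$ or $I_{yy}$ is present, then $D\ge c\,\omega^4$. So both are absent.
\item For $e=\sin(\omega x)e^{-\omega|s|}\vartheta(s)$ we have $D\ge c$. If $I_y$ is absent, then $Q\to0$. So $I_y$ is present.
\item Multiply the last function by $\operatorname{sign}s$. Then $D\ge c\,\omega^2$. If $I_x$ is absent, then $Q=O(1)$. So $I_x$ is present.
\item For $e=s^2\vartheta(\omega s)$ we have $\Delta e=2$ near $\Gamma$. If $I_{rc}$ is present and $I_r$ is absent, then $D\ge c$ and $Q\to0$.
\end{enumerate}
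There remain three choices for $(I_u,I_{u_{avg}})$, three for $(I_r,I_{rc})$ and two for $I_{gr}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:time}]
(a) In each slab, $\frac12\frac{d}{dt}\|e\|^2\le|\gamma|\|e\|^2+\|e\|\|\F e\|$, with norms taken in $x$. Apply Gr\"onwall's inequality slab by slab, adding the jumps. This gives $\sup_t\|e(\cdot,t)\|^2\le CQ(e)$, and hence $D\le CQ$.

(b) Put the origin on the face and use test functions supported near it. Conjugating by an exponential $e^{ax+bt}$ and rescaling $x$ reduces $\F$ to $\partial_t-\partial_x^2$. This preserves the class of conditions and changes norms by bounded factors.

Suppose some $B$ has order $r\ge2$, where $\partial_t$ counts twice. For a suitable $\phi\in C_c^\infty$, the function $e=\phi(\omega x,\omega^2t)$ has $Q=O(\omega)$ and $D\ge c\,\omega^{2r-2}$. So $\kappa=\infty$.

Otherwise each $B$ equals $b_0+b_1\partial_x$. Let $\Phi$ be the heat kernel, extended by zero to $t\le0$. It is smooth away from the origin. Let $\vartheta(x,t)$ be a cutoff, even in $x$ and equal to $1$ near the origin, and put
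\[
e=\vartheta(x,t)\,\partial_t\Phi(|x|+1/\omega,t).
\]
The piecewise residual is $O(1)$. By scaling, the one-sided traces satisfy $\|e\|_\Gamma^2\asymp\omega^4$ and $\|e_x\|^2_\Gamma\asymp\omega^6$. If every $b_1$ is zero, then $Q(e)=O(1)$ and $D(e)\ge c\,\omega^4$. If some $b_1$ is nonzero, multiply $e$ by $\operatorname{sign}x$. Then $[e_x]=0$, so $Q=O(\omega^4)$ and $D\ge c\,\omega^6$. In both cases $\kappa=\infty$.
\end{proof}

Finally we justify the claim after Proposition~\ref{pr:time}. Without a coarse step, a round changes the error $e$ by some $\delta$ that does not increase the local losses. By \eqref{major}, $2Q(e,\delta)+D(\delta)\le0$. Hence $D(\delta)\le4Q(e)$, and $Q$ does not increase. So $t$ rounds move $e$ by at most $2t\sqrt{Q(e)}$ in the norm $\sqrt D$. For any fixed $t$, the test functions above make this an arbitrarily small fraction of $\sqrt{D(e)}$.

\end{document}
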